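# A Markov–Krein correspondence for the self-normalized Chinese restaurant process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of $\{1,\ldots,n\}$ is grown by the seating rule of the Ewens–Pitman model, except that the discount may change at every step and depend arbitrarily on the past. Let $K_n$ be the number of blocks, $\mathbf P_n$ the sequence of proportions of blocks of size $1,2,\ldots$, and $a_n$ the history of the discount, rescaled to $[0,1]$. We prove that $\mathbf P_n$ always lies within $O(K_n^{-1/2})$ of $p_{a_n}$ in $\ell^2$, where
$$\sum_{r\ge1}p_a(r)s^r=1-\exp\Big(-\int_0^1\frac{s\,a(u)}{1-s+su}\,du\Big).$$
This is a Markov–Krein transform. Hence the possible limits of $\mathbf P_n$ are exactly the mixtures of geometric distributions, and the limit determines the history. We also obtain a Gaussian process limit, and a restaurant construction of the excursion lengths of any one-dimensional diffusion. Finally, we show that the final counts determine the past value $K_{\lfloor nt\rfloor}$ up to a relative error $\pi^2\sqrt{1-t}/(4\log K_n)$, and that this constant is optimal.

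***Keywords:*** Chinese restaurant process; Ewens–Pitman model; Markov–Krein correspondence; martingale; minimax estimation; Sibuya distribution

## 1 Introduction

The Ewens–Pitman model with discount $\alpha\in\,]0,1[$ and strength $\theta>-\alpha$ is generated by the Chinese restaurant process (Pitman, 1995, 2006). Suppose that the first $m$ customers form a partition $\Pi_m$ of $[m]=\{1,\ldots,m\}$ with $K_m$ blocks. Customer $m+1$ joins a given block of size $r$, or opens a new block, with respective probabilities
$$\frac{r-\alpha}{m+\theta}\qquad\text{and}\qquad\frac{\theta+\alpha K_m}{m+\theta}.\tag{1.1}$$
Let $K_{r,n}$ count the blocks of size $r$ in $\Pi_n$, and put $P_{r,n}=K_{r,n}/K_n$ and $\mathbf P_n=(P_{1,n},P_{2,n},\ldots)$. Almost surely, $K_n/n^\alpha$ has a positive finite limit, and $\mathbf P_n$ tends to the Sibuya distribution $p_\alpha$, whose generating function is $1-(1-s)^\alpha$. Bercu and Favaro (2026) proved that, in $\ell^2$,
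$$\sqrt{K_n}\,(\mathbf P_n-p_\alpha)\overset{\mathcal L}{\longrightarrow}\mathcal G\big(\mathrm{diag}(p_\alpha)-p_\alpha p_\alpha^T\big),\tag{1.2}$$
where $\mathcal G(\Gamma)$ is the centered Gaussian law with covariance $\Gamma$. They deduced a confidence interval for $\alpha$ centered at $\widehat\alpha_n=P_{1,n}$.

A table of counts, from which the order of arrival has been erased, is thus used to learn the rule by which the partition grew. This presupposes that the rule never changed. What replaces the Sibuya distribution when the discount varies, and how much of the past can then be read from the counts? We answer both questions with no assumption on how the discount varies.

**Remark 1.1.** Recent limit theorems for the counts (Bercu et al., 2026; Garza and Wang, 2026; Maller and Shemehsavar, 2026; Wang, 2026) keep the discount constant, and nonparametric results such as Favaro and Naulet (2023) assume independent sampling. Changes of rule have been studied for preferential attachment graphs, mainly with one change point (Bhamidi et al., 2018; Bet et al., 2023). In population genetics, Terhorst and Song (2015) gave a logarithmic lower bound for recovering a demographic history from a frequency spectrum.

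### 1.1 Main results

Fix $\theta>-1$. A *discounted restaurant* is a sequence $(\Pi_m)$, adapted to a filtration $(\mathcal F_m)$, which follows (1.1) conditionally on $\mathcal F_m$, with $\alpha$ replaced by an $\mathcal F_m$-measurable variable $\alpha_m\in[0,1]$ such that $\alpha_m+\theta\ge0$. This covers drifting discounts, change points, and discounts re-estimated from the data. It also covers the Ewens–Pitman model with a prior on $\alpha$, where $\alpha_m$ is the posterior mean. In limit theorems the restaurant may depend on $n$.

Put $t_m=(m+\theta)/(n+\theta)$. The *history* at time $n$ is the function $a_n$ equal to $\alpha_m$ on $[t_m,t_{m+1}[$ for $1\le m<n$, and to $\alpha_1$ on $[0,t_1[$. It belongs to the set $\mathcal A$ of measurable functions from $[0,1]$ to $[0,1]$, modulo null sets, which is compact and metrizable for the weak-$*$ topology. For $a\in\mathcal A$, define $p_a$ by
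$$G_a(s)=\sum_{r\ge1}p_a(r)s^r=1-\exp\Big(-\int_0^1\frac{s\,a(u)}{1-s+su}\,du\Big).\tag{1.3}$$
By Appendix A.1, $p_a$ is a nonnegative sequence. Its total mass is $1-\exp(-\int_0^1a(u)\,du/u)$, and any missing mass is placed at infinity. The constant function $\alpha$ gives $p_\alpha$. We write $\|\cdot\|$ for the $\ell^2$ norm.

**Theorem 1.2.** *There is a constant $C$, depending only on $\theta$, such that for every discounted restaurant and every $n\ge2$,*
$$\mathbb E\big[\sqrt{K_n}\,\|\mathbf P_n-p_{a_n}\|\big]\le C.\tag{1.4}$$
*Assume in addition that $K_n\to\infty$, $K_n/n\to0$ and $a_n\to a$ in probability, where $a\in\mathcal A$ is deterministic and $\int_0^1a(u)\,du/u=\infty$. Then, in $\ell^2$,*
$$\sqrt{K_n}\,(\mathbf P_n-p_{a_n})\overset{\mathcal L}{\longrightarrow}\mathcal G\big(\mathrm{diag}(p_a)-p_ap_a^T\big).\tag{1.5}$$

A constant discount gives back (1.2). The bound (1.4) also yields a description of all possible limits, with a converse.

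**Corollary 1.3.** *The map $a\mapsto p_a$ is a homeomorphism from $\mathcal A$ onto the subset of $\ell^2$ formed by the geometric mixtures*
$$p(r)=\int_{[0,1]}(1-x)x^{r-1}\mu(dx),\qquad\mu\text{ a probability measure}.$$
*If $K_n\to\infty$ in probability, then $\mathbf P_n$ converges in probability to a sequence $p$ if and only if $p=p_a$ for some $a\in\mathcal A$ and $a_n\to a$ in probability. Every geometric mixture arises in this way.*

In particular, the limit is $p_\alpha$ if and only if the history converges to the constant $\alpha$. The correspondence becomes exact when the discounts are read at random times, drawn in advance.

**Theorem 1.4.** *Assume that $\theta=0$.*

*(i) Let $a\in\mathcal A$ and $\alpha_m=a(U_{(m)})$, where $U_{(1)}<\cdots<U_{(n-1)}$ are uniform order statistics on $[0,1]$. The unordered block sizes of $\Pi_n$ are distributed as the lengths of the pieces into which $[n]$ is cut by a renewal process with step distribution $p_a$.*

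*(ii) Let $h:\,]0,\infty[\,\to[0,1]$ be measurable and $\alpha_m=h(V_m)$, where $V_1<V_2<\cdots$ form a unit Poisson process. The ranked block sizes of $\Pi_n$, divided by $n$, converge almost surely. The limit is distributed as the ranked lengths of the components of $[0,1]\setminus\mathcal R$, where $\mathcal R$ is the closed range of a possibly killed subordinator with Laplace exponent*
$$\phi(\lambda)=\exp\int_0^\infty\Big(\frac1{1+u}-\frac1{\lambda+u}\Big)h(u)\,du.\tag{1.6}$$

Up to a constant factor, (1.6) is the general nonzero complete Bernstein function. This class contains the Laplace exponent of the inverse local time of any one-dimensional diffusion (Schilling et al., 2012). Part (ii) therefore extends to all diffusions the link between the Ewens–Pitman model and Bessel excursions (Pitman, 1997).

The closest earlier work is Marchal (2015), who constructed nested renewal and regenerative sets whose laws are, after a change of variable, (1.3) and (1.6); see also Deng and Schilling (2016). What is new in Theorem 1.4 is the identification with a restaurant. The Markov–Krein transform is known in this area through means of Dirichlet processes (Cifarelli and Regazzini, 1990; Kerov, 1998).

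### 1.2 Estimation of the accumulation curve

Since $p_a(1)=\int_0^1a(u)\,du$, the estimator $\widehat\alpha_n$ always estimates the time average of the discounts, at rate $K_n^{-1/2}$. By Corollary 1.3, the other coordinates of $\mathbf P_n$ carry the rest of the history. We use them to reconstruct the accumulation curve $t\mapsto K_{\lfloor nt\rfloor}$. For exchangeable data this is done by rarefaction, which is no longer valid here. Put
$$I_t(a)=\int_t^1a(u)\frac{du}u,\qquad\mathcal C_n=\Big\{a\in\mathcal A:\|\mathbf P_n-p_a\|\le\frac{\log K_n}{\sqrt{K_n}}\Big\},$$
and define
$$\widehat K_n(t)=K_n\exp\Big(-\frac12\max_{\mathcal C_n}I_t-\frac12\min_{\mathcal C_n}I_t\Big),$$
with $\widehat K_n(t)=K_n$ if $\mathcal C_n$ is empty. This estimator uses only $(K_{1,n},\ldots,K_{n,n})$.

**Theorem 1.5.** *Let $c_t=\frac{\pi^2}4\sqrt{1-t}$.*

*(i) For any discounted restaurants such that $K_n\to\infty$ in probability, and any $\delta\in\,]0,1[$,*
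$$\lim_{n\to\infty}\mathbb P\Big(\Big|\log\frac{\widehat K_n(t)}{K_{\lfloor nt\rfloor}}\Big|\le\frac{c_t+\delta}{\log K_n}\ \text{ for all }t\in[\delta,1]\Big)=1.$$

*(ii) Let $t\in\,]0,1[$ and $c<c_t$, and let $\widetilde K_n$ be any positive functions of $(K_{1,n},\ldots,K_{n,n})$. There are restaurants with $\theta=0$ and deterministic discounts such that $K_n\to\infty$ in probability and*
$$\limsup_{n\to\infty}\mathbb P\Big(\Big|\log\frac{\widetilde K_n}{K_{\lfloor nt\rfloor}}\Big|\le\frac c{\log K_n}\Big)\le\frac12.$$

### 1.3 Organization of the paper

Theorems 1.2, 1.4 and 1.5 are proved in Sections 2, 3 and 4. Section 5 lists some open questions. The appendix contains the proof of Corollary 1.3 and two estimates on the growth of $K_n$.

## 2 Proof of Theorem 1.2

The martingales of Bercu and Favaro (2026) have coefficients that depend on $\alpha$, so they cannot be used when $\alpha$ varies. We evaluate instead the generating function of $\mathbf P_m$ along a deterministic curve, on which the discount acts only through a scalar factor.

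In this section, $C$ and $c$ are positive constants depending only on $\theta$. We put $\bar m=m+\theta$, which is comparable to $m$, and denote by $N_{i,m}$ the block sizes of $\Pi_m$. A sequence is identified with its generating function, so that $\|\cdot\|$ is also the normalized $L^2$ norm on the circle $|s|=1$.

### 2.1 The characteristic curves

For $|s|\le1$, $s\ne1$, and $0<t\le1$, let
$$\sigma(t)=\frac{ts}{1-s+ts},\qquad y(t)=\exp\Big(-\int_0^ta_n(u)\sigma(u)\frac{du}u\Big),\qquad\kappa(t)=e^{-I_t(a_n)}.\tag{2.1}$$
Write $\sigma_m,y_m,\kappa_m$ for their values at $t_m$. We have $|\sigma|\le1$, $t\sigma'=\sigma(1-\sigma)$, $\sigma_n=s$ and $y_n=1-G_{a_n}(s)$. For $l\le m$, the ratios $y_{m+1}/y_l$ and $\kappa_{m+1}/\kappa_l$ are $\mathcal F_m$-measurable.

**Lemma 2.1.** *For $|s|=1$, $s\ne1$, and $0<t\le t'\le1$,*
$$\max\big(t,\tfrac12|1-s|\big)\le|1-s+ts|\le t+|1-s|,\qquad1-|\sigma(t)|^2=(1-t)|1-\sigma(t)|^2,\tag{2.2}$$
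$$\Big|\frac{y(t)}{y(t')}\Big|\le\frac{t'}t,\qquad\Big|\frac{y(1)}{y(t)}\Big|^2\le\frac{2\kappa(t)}{|\sigma(t)|}.\tag{2.3}$$

*Proof.* The identity $|1-s+ts|^2=t^2+(1-t)|1-s|^2$ and the triangle inequality give (2.2). The first bound in (2.3) follows from $\operatorname{Re}\sigma\le1$.

Next, $\operatorname{Re}\sigma(u)/u$ is the logarithmic derivative of $u\mapsto|1-s+us|$. This function is convex and never falls below half of its initial value. The negative part of $\operatorname{Re}\sigma(u)/u$ therefore has integral at most $\log2$, so $|y(1)/y(t)|\le2$. Moreover, as $\operatorname{Re}(1-\sigma)\ge0$,
$$\log\Big|\frac{y(1)}{y(t)\kappa(t)}\Big|=\int_t^1a_n\operatorname{Re}(1-\sigma)\frac{du}u\le\int_t^1\operatorname{Re}\frac{\sigma'}\sigma\,du=-\log|\sigma(t)|.$$
Multiplying the two bounds on $|y(1)/y(t)|$ completes the proof. ∎

### 2.2 The martingale construction

Let $Y_m=1-\sum_rP_{r,m}\sigma_m^r$, so that $Y_n-y_n$ is the generating function of $p_{a_n}-\mathbf P_n$. Put $\xi_{m+1}=Y_{m+1}-\mathbb E[Y_{m+1}|\mathcal F_m]$, and define $\beta_m$ by
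$$Y_{m+1}=\frac{y_{m+1}}{y_m}Y_m+\beta_m+\xi_{m+1}.\tag{2.4}$$

**Lemma 2.2.** *Write $\sigma=\sigma_{m+1}$ and $B_{q,m}=m^{-q}|1-\sigma|^2\sum_iN_{i,m}^q|\sigma|^{N_{i,m}-1}$. Then*
$$\mathbb E[|\xi_{m+1}|^2|\mathcal F_m]\le\frac{C|\sigma|^2}{K_m^2}\Big(\frac{K_m}m+B_{1,m}\Big),\qquad|\beta_m|\le\frac{C|\sigma|}{K_m}\Big(\frac1m+B_{2,m}\Big).$$

*Proof.* Drop the index $m$ from $K_m$, $\alpha_m$ and $N_{i,m}$. Put $v=1-\sigma$ and $Y'=1-\sum_rP_{r,m}\sigma^r$. Then
$$Y_{m+1}-Y'=\begin{cases}\dfrac{v\sigma^r}K&\text{if a block of size }r\text{ is joined},\\[2mm]\dfrac{v-Y'}{K+1}=\displaystyle\sum_r\frac{P_{r,m}(\sigma^r-\sigma)}{K+1}&\text{if a block is opened}.\end{cases}\tag{2.5}$$
The conditional second moment of this jump gives the first bound. Its conditional mean gives
$$\mathbb E[Y_{m+1}|\mathcal F_m]=Y'+\frac v{\bar mK}\sum_iN_i\sigma^{N_i}-\frac{\alpha\sigma}{\bar m}Y'+\frac{(\theta-\alpha)(v-Y')}{\bar m(K+1)},$$
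where the last term is $O(|\sigma|/(mK))$.

From (2.1), $\sigma_m=\sigma/(1+v/\bar m)$. For $\operatorname{Re}x\ge0$, Taylor's formula gives $|(1+x)^{-r}-1|\le r|x|$ and $|(1+x)^{-r}-1+rx|\le r^2|x|^2$. Taking $x=v/\bar m$, we obtain
$$|Y'-Y_m|\le\frac CK,\qquad\Big|Y'+\frac v{\bar mK}\sum_iN_i\sigma^{N_i}-Y_m\Big|\le\frac{C|\sigma|}KB_{2,m}.$$
Finally,
$$\frac{y_{m+1}}{y_m}=\Big(1-\frac\sigma{\bar m+1}\Big)^\alpha=1-\frac{\alpha\sigma}{\bar m}+O\Big(\frac{|\sigma|}{m^2}\Big).$$
Since $|Y_m|\le2$ and $K\le m$, the bound on $\beta_m$ follows. ∎

### 2.3 The uniform bound

**Lemma 2.3.** *Let $|s|=1$, $s\ne1$, and $1\le l<l'\le\min(2l,n)$. Define*
$$T=\sum_{m=l}^{l'-1}\frac{y_l}{y_{m+1}}\xi_{m+1},\qquad R=\sum_{m=l}^{l'-1}\frac{y_l}{y_{m+1}}\beta_m.$$
*Then $\mathbb E[|T|^2|\mathcal F_l]\le C|\sigma_l|^2/K_l$ and $\mathbb E[|R|^2|\mathcal F_l]\le C|\sigma_l|^2/K_l^2$.*

*Proof.* All expectations are conditional on $\mathcal F_l$, and $m$ ranges over $[l,l'[$. The weights $y_l/y_{m+1}$ are predictable, and they are bounded by (2.3). By (2.2), $|\sigma_{m+1}|$ is comparable to $|\sigma_l|$. In view of Lemma 2.2, it suffices to show that
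$$\mathbb E\sum_mB_{1,m}\le CK_l,\qquad\mathbb E\Big(\sum_mB_{2,m}\Big)^2\le C.\tag{2.6}$$

By (2.2) again, $|1-\sigma_{m+1}|^2$ is comparable to $b=|1-\sigma_l|^2\le4$. Since $1-t_{m+1}\ge(l'-m-1)/(l'+\theta)$, the identity in (2.2) gives
$$|\sigma_{m+1}|\le e^{-cb(l'-m-1)/l}.$$

Consider a block of size $r$ at time $l$. Its size $N_m$ is nondecreasing and grows with probability at most $N_m/\bar m$, so $\mathbb E[N_m^j]\le Cr^j$ for $j\le4$. For $q=1,2$, its contribution to $\sum_mB_{q,m}$ therefore has $L^2$ norm at most
$$C\Big(\frac rl\Big)^qb\sum_{j=0}^{l-1}e^{-cb(r-1)j/l}\le C\Big(\frac rl\Big)^{q-1}.\tag{2.7}$$
Summing over the blocks of $\Pi_l$ gives $CK_l$ for $q=1$ and $C$ for $q=2$.

A block opened after time $l$ satisfies (2.7) with $r=1$, conditionally on the past at its opening. There are at most $l$ such blocks, and their expected number is at most $CK_l$. This proves (2.6). ∎

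Let $l_j=\lceil2^{-j}n\rceil$, and let $J$ be the first index with $l_J=1$. Denote by $T_j,R_j$ the sums of Lemma 2.3 for $(l,l')=(l_j,l_{j-1})$. Iterating (2.4),
$$Y_n-y_n=\sum_{j=1}^J\frac{y_n}{y_{l_j}}(T_j+R_j)+\frac{y_n}{y_1}(Y_1-y_1).\tag{2.8}$$
Here $|Y_1-y_1|=|1-\sigma_1-(1-\sigma_1)^{\alpha_1}|\le C|\sigma_1|$. Each term of (2.8) thus has the form $(y_n/y_l)Z$, with $l=l_j$ and $\mathbb E[K_l|Z|^2]\le C|\sigma_l|^2$. By (2.3),
$$\sqrt{K_n}\,\Big\|\frac{y_n}{y_l}Z\Big\|\le\Big(\frac{2K_n\kappa_l}{K_l}\Big)^{1/2}\,\Big\|\Big(\frac{K_l}{|\sigma_l|}\Big)^{1/2}Z\Big\|.$$
The first factor has second moment at most $Cj$, by Lemma A.1. The second has second moment at most $C$ times the mean of $|\sigma_l|$ over the circle, which is at most $Cj2^{-j}$ by (2.2). The Cauchy–Schwarz inequality gives
$$\mathbb E\Big[\sqrt{K_n}\,\Big\|\frac{y_n}{y_l}Z\Big\|\Big]\le Cj2^{-j/2}.\tag{2.9}$$
Summing over $j$ proves (1.4).

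### 2.4 A finite-dimensional central limit theorem

We now assume the hypotheses of (1.5). Fix $k\ge1$, put $\varepsilon=2^{-k}$ and $l=l_k$, and let
$$M_n=\sum_{m=l}^{n-1}\frac{y_l}{y_{m+1}}\xi_{m+1},\qquad W_n=\sqrt{K_n}\,\frac{y_n}{y_l}M_n.$$
By Lemma A.1, $K_n/K_l$ is tight, so $K_l\to\infty$ in probability. The terms $R_1,\ldots,R_k$ are then negligible by Lemma 2.3. From (2.8) and (2.9),
$$\sqrt{K_n}\,(Y_n-y_n)=W_n+o_{\mathbb P}(1)+Z_{n,k},\qquad\mathbb E\|Z_{n,k}\|\le Ck2^{-k/2}.\tag{2.10}$$

**Lemma 2.4.** *The values of $W_n$ at finitely many points of $]0,1[$ converge jointly to a centered Gaussian vector. For fixed $s,\tilde s\in\,]0,1[$, the limiting covariance is $G_a(s\tilde s)-G_a(s)G_a(\tilde s)+O(\varepsilon)$.*

*Proof.* A tilde marks quantities computed at $\tilde s$. In this proof, $y(t)$ and $\kappa(t)$ are built from the limit $a$, and $G_t=G_{a(t\,\cdot)}$. Note that $G_t(\sigma(t))=1-y(t)$.

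The history at time $m$ is $a_n(t_m\,\cdot)$. If $m/n\to t>0$, then (1.4) and Lemma A.1 give, in probability,
$$\mathbf P_m\to p_{a(t\,\cdot)},\qquad K_m/K_n\to\kappa(t).\tag{2.11}$$
The jump (2.5) has conditional mean $O(1/m)$, because $0<\sigma\le s<1$. Hence, up to an error $O(1/K_m+K_m/m)$, the quantity $\bar mK_m\mathbb E[\xi_{m+1}\tilde\xi_{m+1}|\mathcal F_m]$ equals
$$(1-\sigma)(1-\tilde\sigma)\sum_r(r-\alpha_m)P_{r,m}(\sigma\tilde\sigma)^r+\alpha_m\Big(\sum_rP_{r,m}\sigma^r-\sigma\Big)\Big(\sum_rP_{r,m}\tilde\sigma^r-\tilde\sigma\Big).$$
This expression is affine in $\alpha_m$, and its coefficients are bounded and converge by (2.11). The weak-$*$ convergence of $a_n$ therefore implies that the predictable covariations of $\sqrt{K_l}M_n$ converge in probability to constants. The increments of this martingale are $O(K_l^{-1/2})$, so Lindeberg's condition holds.

By Hall and Heyde (1980, Corollary 3.1) and Slutsky's lemma, $W_n$ has Gaussian limits with covariance
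$$\int_\varepsilon^1\frac{y(1)\tilde y(1)}{y\tilde y\kappa}\,Q\,\frac{dt}t,\tag{2.12}$$
where, with $x=\sigma\tilde\sigma$ and $g=1-y$,
$$Q=(1-\sigma)(1-\tilde\sigma)\big(xG_t'(x)-aG_t(x)\big)+a(g-\sigma)(\tilde g-\tilde\sigma).$$

It remains to compute (2.12). Let a dot stand for $t\,d/dt$. Formula (1.3) reads $1-G_t(x)=\exp(-\int_0^ta(u)\,du/(u+t(1-x)/x))$, which gives
$$t\,\partial_tG_t(x)=ax(1-G_t(x))-x(1-x)G_t'(x).$$
Also $\dot x=x(2-\sigma-\tilde\sigma)$, $\dot y=-a\sigma y$ and $\dot\kappa=a\kappa$. For $D=G_t(x)-g\tilde g$, we get almost everywhere
$$\dot D=(1-\sigma)(1-\tilde\sigma)xG_t'(x)+a\big[x(1-G_t(x))-\sigma(1-g)\tilde g-\tilde\sigma(1-\tilde g)g\big].$$
It follows that $\dot D+a(\sigma+\tilde\sigma-1)D=Q$. Thus (2.12) equals
$$y(1)\tilde y(1)\Big[\frac D{y\tilde y\kappa}\Big]_{t=\varepsilon}^{t=1}.$$
The upper term is $G_a(s\tilde s)-G_a(s)G_a(\tilde s)$. The lower term is $O(\varepsilon)$, since $|D|\le\sigma\tilde\sigma=O(\varepsilon^2)$ and $\kappa\ge\varepsilon$ at $t=\varepsilon$. ∎

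### 2.5 Tightness

**Lemma 2.5.** *The sequence $(W_n)$ is tight in $\ell^2$.*

*Proof.* Fix $d\ge1$. In both lines of (2.5), separate the terms with $r\le d$ from those with $r>d$. After centering, this gives $\xi=\xi'+\xi''$, and accordingly $M_n=M_n'+M_n''$ and $W_n=W_n'+W_n''$.

On the disc $|s|\le1+\varepsilon/2$, for large $n$ and $m\ge l$, the functions $\sigma_m$ and $(y_m/y_l)^{\pm1}$ are analytic and bounded in terms of $\varepsilon$. There we have $\mathbb E[|\xi'_{m+1}|^2|\mathcal F_m]=O(1/(mK_m))$. So $W_n'$ is bounded in probability in the Hardy space $H^2$ of this larger disc. Bounded subsets of that space are relatively compact in $\ell^2$, hence $(W_n')$ is tight.

For $\xi''$, the variance bound of Lemma 2.2 holds with $K_m/m$ and $B_{1,m}$ restricted to the blocks of size greater than $d$. In the proof of Lemma 2.3, a block of initial size $r$ satisfies
$$\mathbb P(N_m>d)\le C\min(1,r/d),\qquad\mathbb E[N_m\mathbf 1_{\{N_m>d\}}]\le Cr\min(1,r/d).$$
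The same computation therefore gives
$$\mathbb E[K_l\|M_n''\|^2]\le C_k\sum_{j=1}^k\mathbb E\sum_rP_{r,l_j}\min(1,r/d).$$
The limits in (2.11) have total mass one, because $\int_0^1a(u)\,du/u=\infty$. The right-hand side thus vanishes when $n\to\infty$ and then $d\to\infty$. This proves the lemma. ∎

Letting $k\to\infty$ in (2.10), we find that $\sqrt{K_n}(\mathbf P_n-p_{a_n})$ is tight. Its generating function has Gaussian limits on $]0,1[$ with covariance $G_a(s\tilde s)-G_a(s)G_a(\tilde s)$, which is the generating function of $\mathrm{diag}(p_a)-p_ap_a^T$. Point evaluations on $]0,1[$ span a dense subspace of the dual of $\ell^2$, and (1.5) follows.

## 3 Proof of Theorem 1.4

We arrange the customers in a row, as in the ordered restaurant of Pitman and Winkel (2009), and describe the blocks by means of records.

### 3.1 The cutting rule

Give the sites $1,2,\ldots$ independent uniform labels $U_1,U_2,\ldots$, and mark site $i$ with probability $a(U_i)$. Scan the sites from left to right. Cut just after a site if it is marked and its label is the smallest one seen since the previous cut.

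**Lemma 3.1.** *The cuts form a renewal process with step distribution $p_a$.*

*Proof.* Cuts occur at stopping times and the rule then restarts, which gives the renewal property. Fix $s\in\,]0,1[$. Let $\psi(v)$ be the generating function of the time to the next cut when the current smallest label is $v$. Conditioning on the next site,
$$(1-s+sv)\psi(v)=s\int_0^v\big(a(u)+(1-a(u))\psi(u)\big)\,du.$$
Hence $\psi(0)=0$ and $(1-s+sv)\psi'=sa(1-\psi)$ almost everywhere. Solving this equation gives $\psi(1)=G_a(s)$. ∎

### 3.2 Identification with the restaurant

Place customer $1$ at site $n$. Among the sites $1,\ldots,n-1$, place customer $m+1$ at the one with label $U_{(m)}$. Let $\Pi_m$ be the partition obtained by applying the cutting rule to the row formed by customers $1,\ldots,m$ alone.

Condition on the order statistics and on the marked row of the first $m$ customers. Customer $m+1$ is then inserted just to the left of a uniformly chosen earlier customer, and is marked with probability $\alpha_m$. His label is the largest so far, so he changes none of the existing cuts. He forms a new block if he is marked and is inserted at the start of a block. Otherwise he joins the block of his right neighbour.

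A block of size $r$ is therefore joined with probability $(r-\alpha_m)/m$, which is (1.1) with $\theta=0$. Together with Lemma 3.1, this proves (i).

### 3.3 Passage to subordinators

Take a unit Poisson process on $]0,\infty[^2$. Read a point $(x,u)$ as a customer with position $x$ and label $u$, marked with probability $h(u)$. Apply the cutting rule to the points with $u\le L$. Let $\mathcal R_L$ consist of $0$ and the positions of the customers who cause a cut.

By Lemma 3.1 with $a=h(L\,\cdot)$, the steps of $\mathcal R_L$ are independent, with Laplace transform
$$G_a\Big(\frac L{L+\lambda}\Big)=1-\exp\Big(-\int_0^L\frac{h(u)}{\lambda+u}\,du\Big).$$
So $\mathcal R_L$ is the range of a subordinator whose exponent $\phi_L$ is (1.6) with the integral restricted to $]0,L]$. By Section 3.2, the sets $\mathcal R_L$ increase with $L$. Pointwise convergence of Laplace exponents implies convergence in law of the closed ranges (Fitzsimmons et al., 1985). As $\phi_L\to\phi$, the closure $\mathcal R$ of $\bigcup_L\mathcal R_L$ has the law stated in (ii).

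Place customer $1$ at position $1$. The points with $x<1$ have labels $V_1<V_2<\cdots$ and independent uniform positions, so they generate the required restaurant. By the Glivenko–Cantelli theorem, the block sizes of $\Pi_n$ divided by $n$ are uniformly close to the gaps of $(\mathcal R_{V_{n-1}}\cap[0,1])\cup\{1\}$. These sets converge in the Hausdorff metric to $(\mathcal R\cap[0,1])\cup\{1\}$, so their ranked gaps converge. This proves (ii).

## 4 Proof of Theorem 1.5

Following the modulus of continuity approach of Donoho and Liu (1991), we determine the exact stability of the inverse of $a\mapsto p_a$.

### 4.1 Reduction to a convolution

Let $a,b\in\mathcal A$, and let $f$ be the odd function with $f(x)=(a-b)(1/\cosh^2x)$ for $x>0$. Then $|f|\le1$. If $\tanh x_t=\sqrt{1-t}$, we have
$$I_t(a)-I_t(b)=\int_0^{x_t}2f(x)\tanh x\,dx.\tag{4.1}$$
Put $s=\tanh^2\zeta$, with $|\operatorname{Im}\zeta|<\pi/2$. Then
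$$1-|s|=\frac{2\cos(2\operatorname{Im}\zeta)}{\cosh(2\operatorname{Re}\zeta)+\cos(2\operatorname{Im}\zeta)},\qquad1-s\tanh^2x=\frac{\cosh(x+\zeta)\cosh(x-\zeta)}{\cosh^2x\,\cosh^2\zeta}.\tag{4.2}$$
In particular, the unit disc corresponds to $|\operatorname{Im}\zeta|<\pi/4$. Substituting $1-u=\tanh^2x$ in (1.3) gives
$$\frac{1-G_b(s)}{1-G_a(s)}=e^{\Psi(\zeta)},\qquad\Psi(\zeta)=\int_{\mathbb R}f(x)\big(\tanh x-\tanh(x-\zeta)\big)\,dx.\tag{4.3}$$
Thus $\Psi(0)=0$, and $\Psi'$ is the convolution of $f$ with $1/\cosh^2$, whose Fourier transform is $\pi\omega/\sinh(\pi\omega/2)$.

### 4.2 The upper bound

We use Bohr's inequality (see Hörmander, 1954). If $g\in L^2\cap L^\infty$ and $\hat g$ vanishes on $]-\tau,\tau[$, then the square integrable primitive of $g$ is bounded by $\pi\|g\|_\infty/(2\tau)$.

**Lemma 4.1.** *Let $\delta\in\,]0,1[$. As $\varepsilon\to0$, uniformly over $t\in[\delta,1]$ and $a,b\in\mathcal A$ with $\|p_a-p_b\|\le\varepsilon$,*
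$$|I_t(a)-I_t(b)|\le\frac{c_t+o(1)}{\log(1/\varepsilon)}.$$

*Proof.* Let $L=\log(1/\varepsilon)$ and fix a small $\eta>0$. Constants may depend on $\eta$ and $\delta$.

Consider the rectangle $|\operatorname{Im}\zeta|\le\pi/4-\eta$, $|\operatorname{Re}\zeta|\le\eta L$. There, (4.2) gives $1-|s|\ge\varepsilon^{2\eta}/C$. Moreover, $|1-G_a(s)|\ge1-|s|$ and $|G_a(s)-G_b(s)|\le\varepsilon(1-|s|)^{-1/2}$. Hence $|e^\Psi-1|\le C\varepsilon^{1-3\eta}$. Since $\Psi(0)=0$, continuity gives
$$|\Psi|\le C\varepsilon^{1-3\eta}\quad\text{on the rectangle}.\tag{4.4}$$
On the whole strip $|\operatorname{Im}\zeta|\le\pi/4$, the derivative $\Psi'$ is bounded, so $|\Psi(\zeta)|\le C|\zeta|$.

Let $\varphi(x)=e^{-\eta x^2+i\omega x}$ with $\omega\ge0$. Apply the residue theorem to $v\mapsto(\tanh x+\coth(v-x))\varphi(v)$ on the strip $|\operatorname{Im}v|\le\pi/2$, and integrate against $f(x)$. This gives
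$$\int_{\mathbb R}f\varphi\,dx=\frac1{2\pi i}\int_{\mathbb R}\Psi(\zeta)\Big(\varphi\big(\zeta-\tfrac{i\pi}2\big)-\varphi\big(\zeta+\tfrac{i\pi}2\big)\Big)\,d\zeta.$$
Move the contour to $\operatorname{Im}\zeta=\pi/4-\eta$. The bracket is then at most $Ce^{-\eta(\operatorname{Re}\zeta)^2}e^{(\pi/4+\eta)\omega}$. Use (4.4) on the rectangle and the Gaussian decay outside it. For the real function $g(x)=f(x)e^{-\eta x^2}$, we obtain
$$|\hat g(\omega)|\le C\varepsilon^{1-3\eta}e^{(\pi/4+\eta)|\omega|}\le C\varepsilon^\eta\qquad\text{for }|\omega|\le\tau=\frac{(1-4\eta)L}{\pi/4+\eta}.$$

Removing the frequencies in $[-\tau,\tau]$ thus changes $g$ by $O(\tau\varepsilon^\eta)$ in supremum norm. By Bohr's inequality, the remaining function has a primitive bounded by $\pi/(2\tau)+O(\varepsilon^\eta)$ and a second primitive that is $O(\tau^{-2})$.

The weight $2e^{\eta x^2}\tanh x$ vanishes at $0$. Two integrations by parts in (4.1) therefore give
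$$|I_t(a)-I_t(b)|\le\frac\pi\tau\sqrt{1-t}\;e^{\eta x_t^2}+O(\tau^{-2}).$$
Multiply by $L$, let $\varepsilon\to0$, and then let $\eta\to0$. ∎

By (1.4), $a_n\in\mathcal C_n$ with probability tending to one. Apply Lemma 4.1 with $\varepsilon=2K_n^{-1/2}\log K_n$. The oscillation of $I_t$ on $\mathcal C_n$ is at most $(2c_t+o_{\mathbb P}(1))/\log K_n$, and the midpoint is within half of this from $I_t(a_n)$. Finally, Lemma A.1 gives
$$\sup_{\delta\le t\le1}\big|\log(K_{\lfloor nt\rfloor}/K_n)+I_t(a_n)\big|=O_{\mathbb P}(K_n^{-1/2}).\tag{4.5}$$
This proves part (i).

### 4.3 The lower bound

Fix $t\in\,]0,1[$ and a small $\eta>0$. Choose
$$\tau=\frac{1+4\eta}{\pi-4\eta}\log n+O(1)$$
such that $\tau x_t$ is an odd multiple of $\pi$. Let $f(x)=\operatorname{sgn}\sin(\tau x)$, and define $a_\pm\in\mathcal A$ by $a_\pm(1/\cosh^2x)=(1\pm f(x))/2$ for $x>0$. Denote by $\mathbb P_\pm$ the law of the restaurant of Theorem 1.4(i) built from $a_\pm$.

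**Lemma 4.2.** *Under $\mathbb P_\pm$, the law of $(K_{1,n},\ldots,K_{n,n})$ is within $o(1)$, in total variation, of its law in the Ewens–Pitman model with parameters $(1/2,0)$.*

*Proof.* Expanding $f$ in its Fourier series in (4.3),
$$\Psi(\zeta)=4\sum_{j\text{ odd}}\frac{1-\cos(j\tau\zeta)}{j\sinh(\pi j\tau/2)},\qquad1-G_{a_\pm}(s)=(1-s)^{1/2}e^{\mp\Psi(\zeta)/2}.$$
On the strip $|\operatorname{Im}\zeta|<\pi/4+\eta$, we therefore have $|\Psi|\le Ce^{-(\pi/4-\eta)\tau}\le Cn^{-1/4-\eta}$.

The image of this strip under $\tanh^2$ is open and contains the closed unit disc except the point $1$. Near that point, $|\operatorname{Im}\zeta|=\frac12|\arg(1-s)|+o(1)$. So the image contains a domain
$$\{s\ne1:\ |s|<1+\rho,\ |\arg(1-s)|<\pi/2+\rho\},$$
with $\rho>0$ depending only on $\eta$. A function that is analytic there and bounded by $A|1-s|^{1/2}$ has $r$-th coefficient at most $C_\rho Ar^{-3/2}$ in modulus (Flajolet and Odlyzko, 1990, Theorem 1). Apply this to $G_{a_\pm}-G_{1/2}$. Since $p_{1/2}(r)$ is of order $r^{-3/2}$,
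$$\sup_r\Big|\frac{p_{a_\pm}(r)}{p_{1/2}(r)}-1\Big|\le Cn^{-1/4-\eta}.$$

Both $p_{a_\pm}$ have total mass one, because $G_{a_\pm}(1-)=1$. The chi-square distance between $k=\lceil\sqrt n\log n\rceil$ independent steps from $p_{a_\pm}$ and from $p_{1/2}$ is thus at most $(1+Cn^{-1/2-2\eta})^k-1$, which tends to $0$. Under $p_{1/2}$ we have $K_n=O_{\mathbb P}(\sqrt n)$, so these $k$ steps cover $[n]$ with probability tending to one. Theorem 1.4(i) concludes the proof. ∎

In particular, $\log K_n/\log\sqrt n\to1$ in probability under $\mathbb P_\pm$. Since $\max_m|U_{(m)}-m/n|=O_{\mathbb P}(n^{-1/2})$, Chebyshev's inequality gives
$$I_t(a_n)=\frac1n\sum_{i<n}\frac{a_\pm(U_i)}{U_i}\mathbf 1_{\{U_i\ge t\}}+O_{\mathbb P}(n^{-1/2})=I_t(a_\pm)+O_{\mathbb P}(n^{-1/2}).\tag{4.6}$$
The periodic primitive of $f$ with mean zero equals $\pi/(2\tau)$ at $x_t$. Two integrations by parts in (4.1) yield
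$$\Delta_n=I_t(a_+)-I_t(a_-)=\frac\pi\tau\sqrt{1-t}+O(\tau^{-2}).$$
Hence $\Delta_n\log\sqrt n$ tends to $2c_t(1-4\eta/\pi)/(1+4\eta)$, which exceeds $2c$ when $\eta$ is small.

The two events
$$E_\pm=\big\{|\log(\widetilde K_n/K_n)+I_t(a_\pm)|<\Delta_n/2\big\}$$
are disjoint and depend only on the counts. By Lemma 4.2, $\mathbb P_+(E_+)+\mathbb P_-(E_-)\le1+o(1)$. By (4.5) and (4.6), the event in part (ii) is contained in $E_\pm$ up to a set of $\mathbb P_\pm$-probability $o(1)$. For one of the two signs, its probability is therefore at most $1/2+o(1)$.

It remains to condition on the discounts. By Markov's inequality, the conditional probability of $\{K_n<n^{1/3}\}$ tends to $0$ in probability. We may thus select, for each $n$, a realization of the discounts for which this probability is $o(1)$ and the event in (ii) has probability at most $1/2+o(1)$. This completes the proof of Theorem 1.5.

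## 5 Conclusion

The Sibuya distribution is the image of a constant function under a bijection between discount histories and geometric mixtures. The self-normalized process follows this bijection at rate $K_n^{-1/2}$, however the discounts are chosen. Inverting the bijection costs a logarithmic error, with the exact constant of Theorem 1.5.

Two questions remain open. First, (1.5) requires a deterministic limiting history. When the discounts react to the fluctuations of $\mathbf P_m$, the history may stay random, and (1.4) then controls the size of the fluctuations without identifying their law.

Second, the least favourable histories of Section 4.3 oscillate rapidly. It would be useful to know the optimal accuracy when the discount is monotone or has few change points.

## Appendix

### A.1 The Markov–Krein correspondence

The Markov–Krein theorem (Krein and Nudelman, 1977; Kerov, 1998) states that the identity
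$$\int_{[0,1]}\frac{\mu(dx)}{1-sx}=\exp\int_0^1\frac{s\,w(v)}{1-sv}\,dv,\qquad|s|<1,$$
defines a bijection between probability measures $\mu$ on $[0,1]$ and functions $w\in\mathcal A$. For $w(v)=1-a(1-v)$, the right-hand side is $(1-G_a(s))/(1-s)$. Hence $p_a(r)=\int(1-x)x^{r-1}\mu(dx)$, and $a\mapsto p_a$ is a bijection onto the geometric mixtures.

*Proof of Corollary 1.3.* Each $p_a(r)$ is a polynomial in the moments of $a$, and $0\le p_a(r)\le1/r$. The bijection is therefore continuous into $\ell^2$, and it is a homeomorphism because $\mathcal A$ is compact. If $K_n\to\infty$, then (1.4) gives $\|\mathbf P_n-p_{a_n}\|\to0$ in probability, which proves the equivalence. To realize a given $p_a$, take $\theta>0$, so that $K_n\to\infty$, and let $\alpha_m$ be the mean of $a$ over $[t_m,t_{m+1}]$. ∎

### A.2 Growth of the number of blocks

**Lemma A.1.** *With the notation (2.1), for all $1\le l\le n$,*
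$$\mathbb E[K_n\kappa_l|\mathcal F_l]\le CK_l\big(1+\log(n/l)\big).$$
*If $l\ge\delta n$, then also $\mathbb E[K_n|\mathcal F_l]\le C_\delta K_l$ and*
$$\mathbb E\Big[\max_{l\le m\le n}\Big|\log\frac{K_m}{K_n\kappa_m}\Big|^2\,\Big|\,\mathcal F_l\Big]\le\frac{C_\delta}{K_l}.$$

*Proof.* We have
$$\mathbb E[K_{m+1}|\mathcal F_m]=\Big(1+\frac{\alpha_m}{\bar m}\Big)K_m+\frac\theta{\bar m},\qquad\frac{\kappa_{m+1}}{\kappa_m}=\Big(1+\frac1{\bar m}\Big)^{\alpha_m}.$$
For $m\ge l$, the adapted sequence $X_m=K_m\kappa_l/\kappa_m$ thus satisfies
$$\mathbb E[X_{m+1}|\mathcal F_m]\le(1+Cm^{-2})X_m+C/m.$$
Iterating gives the first bound. The second follows from $\kappa_l\ge t_l$.

The increment $\log X_{m+1}-\log X_m$ has conditional mean
$$\frac{\theta+\alpha_mK_m}{\bar m}\log\Big(1+\frac1{K_m}\Big)-\alpha_m\log\Big(1+\frac1{\bar m}\Big)=O\Big(\frac1{mK_m}\Big),$$
and its conditional variance is also $O(1/(mK_m))$. Since $K_m/(K_n\kappa_m)=X_m/X_n$, Doob's inequality gives the last bound. ∎
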